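\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Fx}{\mathbb{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\inte}{\operatorname{int}}

\title{Noise-Adapted Optimal Weights Determine the Training Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study what the minimizers of a sampled mean-field control problem reveal about the sample. In this problem, $N$ diffusions share one adapted control, which models the weights of a deep residual network with injected noise. We prove exact reconstruction for every $N$ and every data set, although the dimension of the control is fixed. For logistic networks of any width, depth and regularization, the weights on any terminal interval determine $N$, all labels and all outputs, unless the last weight lies on the boundary of the constraint set. With batch normalization and $N\ge3$, the same holds up to a common shift. For radial basis networks with strong weight decay, the weights on any interval determine all labels and hidden states on that interval. An arbitrarily short initial segment then gives the whole training set, and one scalar weight can generate the filtration of $N$ Brownian motions.
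\end{abstract}

\section{Introduction}

We consider the sampled control problem introduced by \cite{BCL}. Each of $N$ samples has an input $X^i(0)$ and a label $Y^i$ in $\R^d$, and evolves according to
\begin{align}\label{eq:state}
dX^i(t)=f\Big(\theta(t),X^i(t),\frac1N\sum_{j=1}^N\rho(X^j(t))\Big)dt+\eps\,dW^i(t).
\end{align}
Here, $W^1,\dots,W^N$ are independent $d$-dimensional Brownian motions and $\eps>0$. A single adapted control $\theta$, with values in a compact set $\Theta\subset\R^m$, drives all samples. It minimizes
\begin{align}\label{eq:cost}
J_N:=\Ex\Big[\alpha\ell(X(T))+\int_0^T\big\{\beta\ell(X(t))+\lambda_1|\theta(t)|^2+\lambda_2|\theta'(t)|^2\big\}dt\Big],\qquad \ell(x):=\frac1N\sum_{i=1}^N|x^i-Y^i|^2,
\end{align}
where $\alpha,\lambda_1,\lambda_2>0$ and $\beta\ge0$. In a deep residual network (ResNet), $t$ is the depth, $\theta(t)$ collects the weights of layer $t$, and $\eps\,dW^i$ is injected noise. The empirical average models batch normalization.

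\cite{BCL} show that relaxed minimizers exist and converge, along subsequences, as $N\to\infty$. \cite{LMMZ} obtain rates in a related model. Individual samples disappear in these limits. The objective of our paper is to answer the opposite question: {\it for fixed $N$, what do the optimal weights retain of the individual samples?} One may expect very little. The control has $m$ coordinates however large $N$ is, it is penalized for varying, and the samples enter its cost only through averages. Without noise, the optimal control can indeed be a constant (Section~\ref{sec:nonoise}).

Our {\it main result} is that any positive amount of noise allows exact reconstruction. Theorem~\ref{thm:last} treats the logistic networks of \cite{BCL}, with and without batch normalization, and places no restriction on $T$, $\lambda_1$ or $\lambda_2$. It recovers the sample size, the labels and the outputs from the last layers. Theorem~\ref{thm:window} treats radial basis networks with $\lambda_1$ above a threshold independent of $N$. It recovers the labels and hidden states on any interval of depths from the weights on that interval, and in particular it recovers the inputs. The reconstruction maps use neither $N$ nor the law of the data, and the data need not be generic.

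We next describe the main steps. Optimality forces $\theta'$ to be a function $U$ of the current state, either exactly or up to errors of arbitrarily high order near $T$. The quadratic covariations of $\theta'$ are observable. They are again functions of the state, so the operation can be iterated. The resulting numbers give the Taylor series of $U$ along certain straight lines in $\R^{Nd}$. By analyticity, the observer knows $U$ on the whole of these lines, far from any state that the system has visited. There the samples separate: they appear as distinct complex poles for logistic networks, and as distinct exponential rates for radial networks. Both readings require non-degeneracy conditions, which the noise enforces almost surely.\\

\noindent{\bf Connections to Data Reconstruction and Filtering.} \cite{Haim} recover training samples numerically from the optimality conditions of a trained classifier. The theorems known to us rely on width. \cite{Loo} treat infinitely wide networks in the kernel regime, and \cite{WD} treats global minimizers at infinite width. \cite{Iurada} consider random features whose number is much larger than $Nd$. \cite{Shen} prove identifiability for two-layer networks with polynomial activations under width conditions. Our networks have fixed width, possibly one. They have a continuum of layers, but Section~\ref{sec:nonoise} shows that this alone does not allow reconstruction.

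Taking repeated brackets to identify a filtration goes back to \cite{Yor} and \cite{AL}, who study martingales associated with quadratic forms of Brownian motion. The information carried by the quadratic variation of an observation is also familiar in filtering; see \cite{JL} and \cite{CKX}. Algebras closed under $\nabla\Phi\cdot\nabla\Psi$ are studied by \cite{MR}, and reading a sigmoidal network from its complex poles is an idea of \cite{Fefferman}. In our problem the observed function is itself unknown, because it is an optimal feedback that depends on $N$ and on the labels. To our knowledge, the information content of such a control has not been studied.\\

The paper proceeds as follows. Section~\ref{sec:model} sets up the problem, and Section~\ref{sec:brackets} develops the iterated brackets. Sections~\ref{sec:last} and~\ref{sec:window} prove the two theorems. Section~\ref{sec:resnet} draws consequences for deep ResNets, and Section~\ref{sec:conclusion} concludes. Three proofs are deferred to the Appendix.

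\section{Sampled Control Problem and Network Architectures}\label{sec:model}

The data $\zeta=(X^i(0),Y^i)_{i=1}^N$ have an arbitrary law $\nu$ on $[-K,K]^{2dN}$, which may be a point mass. We write $X$, $Y$ and $W$ for the stacked vectors in $\R^{Nd}$. Following \cite{BCL}, a {\it relaxed control} is a joint law of $(\zeta,W,\theta)$ such that:
\begin{itemize}
\item[(i)] $\zeta$ has law $\nu$;
\item[(ii)] $W$ is a Brownian motion for the filtration $\Fx=(\F_t)$ generated by $(\zeta,W,\theta)$;
\item[(iii)] $\theta$ is $\Theta$-valued, and $\Ex\|\theta\|_{H^1}^2<\infty$.
\end{itemize}
Any $\Fx$-adapted process satisfying (iii) is called {\it admissible}, and defines another relaxed control. The set $\Theta$ is compact and need not be convex. We denote by $B_R$ the closed ball of radius $R$ about the origin. The object to be reconstructed is the labelled configuration
\[
\fm(t):=\sum_{i=1}^N\delta_{(X^i(t),Y^i)} .
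\]
Its mass is $N$, and $\fm(0)$ is the training set.

Let $S(z)=1/(1+e^{-z})$. We consider three networks. The first two come from Section~6 of \cite{BCL}, and the third has the affine form of their Section~7.
\begin{itemize}
\item[\bf(L)] {\it Logistic:} $\theta=(w_k,b_k)_{k=1}^d$ with $w_k\in\R^d$ and $b_k\in\R$, and $f_k=S(w_k\cdot x^i+b_k)$.
\item[\bf(BN)] {\it Batch normalized:} $d=1$, $\theta=(w,b)$ and $f=S(w\hat x^i+b)$, where $\iota>0$ and
\[
\hat x^i:=\frac{x^i-\bar x}{\big(\iota+\frac1N\sum_j(x^j-\bar x)^2\big)^{1/2}},\qquad \bar x:=\frac1N\sum_jx^j .
\]
\item[\bf(R)] {\it Radial basis:} $\theta\in\R^{d\times l}$ and $f=\theta\sigma(x^i)$, where $\sigma:\R^d\to\R^l$ satisfies the following assumption.
\item[\bf(A$_\sigma$)] The function $\sigma$ extends holomorphically to a tube $\{|\operatorname{Im}z|<r_0\}$, on which $|\sigma(z)|\le Ce^{-|\operatorname{Re}z|}$. Moreover, $e^{|x|}\sigma_1(x)\to c_0>0$ as $|x|\to\infty$ in $\R^d$.
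\end{itemize}
For example, {\bf(A$_\sigma$)} holds for $\sigma_j(x)=\operatorname{sech}|x-z_j|$ with any centers such that $z_1=0$.

In all three cases \eqref{eq:state} reads $dX=F(\theta,X)dt+\eps\,dW$, where $F$ is smooth and is real-analytic in $x$. On $\Theta\times\R^{Nd}$, $F$ is bounded and Lipschitz in $x$, and its derivatives grow at most polynomially. Hence $X$ has moments of all orders, uniformly over controls. Optimal relaxed controls exist by the compactness argument of \citet[Proposition~3.1]{BCL}, which uses the drift only through the continuity of $(\zeta,W,\theta)\mapsto X$.

The observer knows the network and the constants of the model. We often suppress the dependence of a function on the labels $y$.

\section{Iterated Brackets of the Weight Path}\label{sec:brackets}

This section collects the tools common to both theorems. Set $\Gamma(\Phi,\Psi):=\eps^2\nabla_x\Phi\cdot\nabla_x\Psi$. Let $\tau$ range over finite binary trees with leaves labelled in $\{1,\dots,m\}$, and let $|\tau|$ be the number of leaves. For an $\R^m$-valued function $U$ that is smooth in $x$, a leaf $k$ gives the coordinate $U_k$, and
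\[
U_{(\tau_1,\tau_2)}:=\Gamma(U_{\tau_1},U_{\tau_2}).
\]
For a path $\vartheta$ and $h\in\{\frac12,\frac13,\dots\}$, write $\Delta_jg:=g(t+(j+1)h^2)-g(t+jh^2)$ and define
\[
\cE_{k,h}\vartheta(t):=\frac{\vartheta_k(t+h)-\vartheta_k(t)}h,\qquad
\cE_{(\tau_1,\tau_2),h}\vartheta(t):=\frac1h\sum_{j=0}^{1/h-1}\Delta_j(\cE_{\tau_1,h^3}\vartheta)\,\Delta_j(\cE_{\tau_2,h^3}\vartheta).
\]
By induction, $\cE_{\tau,h}\vartheta(t)$ is a polynomial of degree $|\tau|$ in finitely many values of $\vartheta$ on $[t,t+2h]$. The absolute values of its coefficients sum to at most $Ch^{-\kappa_\tau}$, for some $\kappa_\tau$. Thus, for paths bounded by a fixed constant,
\begin{align}\label{eq:stable}
|\cE_{\tau,h}\vartheta(t)-\cE_{\tau,h}\tilde\vartheta(t)|\le Ch^{-\kappa_\tau}\sup_{[t,t+2h]}|\vartheta-\tilde\vartheta|.
\end{align}

\begin{lemma}\label{lem:bracket}
Suppose that $U(t,\theta,x)$ and each of its $x$-derivatives is bounded, Lipschitz in $\theta$ and $\frac34$-H\"older in $t$, uniformly in all variables including the labels. Let $X$ be the state process of an admissible control. Let $\bar\theta$ be adapted and satisfy $\bar\theta'=U(\cdot,\bar\theta,X)$ on $[t,t+2h]$. Then, for $p<\infty$,
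\[
\big\|\cE_{\tau,h}\bar\theta(t)-U_\tau(t,\bar\theta(t),X(t))\big\|_{L^p}\le Ch^{1/2},
\]
where $C$ does not depend on $t$, $h$ or $\bar\theta$.
\end{lemma}

\begin{proof}
Write $Z(s)=(s,\bar\theta(s),X(s))$, and let $O(\cdot)$ denote a bound in every $L^p$. Each $U_\tau$ is a polynomial in the $x$-derivatives of $U$, so it has the same regularity. For a leaf, the claim follows from $U(Z(s))-U(Z(t))=O(|s-t|^{1/2})$.

Let $\tau=(\tau_1,\tau_2)$. By induction, the error of $\cE_{\tau_k,h^3}$ is $O(h^{3/2})$. Apply Taylor's formula on a step of length $h^2$, and then freeze the gradient at $Z(t)$. This gives
\[
\Delta_j(\cE_{\tau_k,h^3}\bar\theta)=\eps\nabla_xU_{\tau_k}(Z(t))\cdot\Delta_jW+O(h^{3/2}),\qquad k=1,2.
\]
We have $\Delta_jW=O(h)$ and $h^{-1}\sum_j\Delta_jW(\Delta_jW)^\top=I+O(h^{1/2})$. Multiplying the two expansions and summing over $j$ proves the claim.
\end{proof}

The next lemma turns the brackets at one point into global information.

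\begin{lemma}\label{lem:line}
Let $U:\R^n\to\R^m$ and $\tilde U:\R^{\tilde n}\to\R^m$ be real-analytic, and suppose that $U_\tau(x)=\tilde U_\tau(\tilde x)$ for all $\tau$. For $c\in\R^m$, set $v=\nabla(c\cdot U)(x)$ and $\tilde v=\nabla(c\cdot\tilde U)(\tilde x)$. Then $U(x+sv)=\tilde U(\tilde x+s\tilde v)$ for all $s\in\R$.
\end{lemma}

\begin{proof}
By the method of characteristics, the equation
\[
\partial_s\Phi+\tfrac12\Gamma(\Phi,\Phi)=0,\qquad \Phi(0,\cdot)=\eps^{-2}c\cdot U,
\]
has a smooth solution near $(0,x)$, and $\eps^2\nabla\Phi(s,x+sv)=v$. Therefore
\[
\frac{d^j}{ds^j}U_k(x+sv)\Big|_{s=0}=\big[(\partial_s+\Gamma(\Phi,\cdot))^jU_k\big](0,x).
\]
Differentiating the equation shows that each $\partial_s^i\Phi(0,\cdot)$ is a linear combination of the $U_\tau$, with coefficients depending only on $i$, $c$ and $\eps$. Hence the right-hand side is a linear combination of the numbers $U_\tau(x)$, with coefficients depending only on $j$, $k$, $c$ and $\eps$. The two analytic functions of $s$ thus have the same Taylor series.
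\end{proof}

We do not know that $(\theta(t),X(t))$ has a density. The following lemma, proved in the Appendix, serves as a substitute.

\begin{lemma}\label{lem:null}
Consider any relaxed control.
\begin{itemize}
\item[\rm(i)] Let $\xi$ be a random variable, $B$ an event and $\delta_n>0$. Let $m_n$ and $a_n$ be $\F_{t_n}$-measurable, and let $G_n$ be a standard Gaussian vector independent of $\F_{t_n}$. Suppose that, on $B$, $\liminf|a_n|>0$ and $(\xi-m_n)/\delta_n-a_n\cdot G_n\to0$ in probability. Then $\xi\ne0$ a.s.\ on $B$.
\item[\rm(ii)] Let $0<t\le T$. Let $g(\theta,y,x)$ be Borel and real-analytic in $x$, with all $x$-derivatives locally Lipschitz in $(\theta,x)$. Then, almost surely, $g(\theta(t),Y,X(t))=0$ implies $g(\theta(t),Y,\cdot)\equiv0$.
\end{itemize}
\end{lemma}

\section{Reconstruction from the Last Layers}\label{sec:last}

In this section, the constants $T,\eps,\alpha,\lambda_1,\lambda_2>0$ and $\beta\ge0$ are arbitrary. The optimal control need not be unique or strict.

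\begin{theorem}\label{thm:last}
Let $0\le t_0<T$. For each of the networks {\bf(L)} and {\bf(BN)}, there is a Borel map $\Psi$ on $C([t_0,T];\R^m)$, depending on neither $N$ nor $\nu$, with the following property. Under every optimal relaxed control, almost surely on $\{\theta(T)\in\inte\Theta\}$,
\begin{itemize}
\item[\rm(a)] for {\bf(L)} and any $N\ge1$, $\ \Psi(\theta|_{[t_0,T]})=\fm(T)$;
\item[\rm(b)] for {\bf(BN)} and any $N\ge3$, $\ \Psi(\theta|_{[t_0,T]})=\sum_{i=1}^N\delta_{(X^i(T)-\bar X(T),\,Y^i-\bar X(T))}$.
\end{itemize}
If $B_R\subset\Theta$, the event $\{\theta(T)\in\inte\Theta\}$ has probability at least $1-C/R^2$, where $C$ does not depend on $N$, $\nu$ or $\Theta$.
\end{theorem}

The centering in (b) is unavoidable, since adding one constant to all inputs and labels does not change $J_N$. The proof has two steps:
\begin{itemize}
\item[(i)] We show that the last layers determine all iterated brackets of the function
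\begin{align}\label{eq:P}
P(\theta,x):=-\frac1{\lambda_2}\Big\{\lambda_1\theta+\frac\alpha N\sum_{i=1}^N\partial_\theta F^i(\theta,x)^\top(x^i-y^i)\Big\}.
\end{align}
\item[(ii)] We read the configuration from the poles of $P$ along the lines of Lemma~\ref{lem:line}.
\end{itemize}

\subsection{Brackets at the Terminal Time}

The following proposition completes step (i). It requires no regularity of the value function.

\begin{proposition}\label{prop:terminal}
Under every optimal relaxed control, the following hold a.s.\ on $\{\theta(T)\in\inte\Theta\}$.
\begin{itemize}
\item[\rm(i)] For each $\tau$, with $h_n=n^{-2|\tau|-2}$, we have $n^{|\tau|}\cE_{\tau,h_n}\theta(T-1/n)\to P_\tau(\theta(T),X(T))$.
\item[\rm(ii)] For each coordinate $k$, if $\nabla_xP_k(\theta(T),X(T))\ne0$, then $\theta_k(T)\ne0$.
\end{itemize}
\end{proposition}

\begin{proof}
{\it Step 1: an approximate value function.} Define
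\[
\mathcal HV:=\partial_tV+F\cdot\nabla_xV+\frac{\eps^2}2\Delta_xV-\frac{|\nabla_\theta V|^2}{4\lambda_2}+\lambda_1|\theta|^2+\beta\ell .
\]
Set $V_0=\alpha\ell$ and
\[
(k+1)V_{k+1}=F\cdot\nabla_xV_k+\frac{\eps^2}2\Delta_xV_k-\frac1{4\lambda_2}\sum_{i+j=k}\nabla_\theta V_i\cdot\nabla_\theta V_j+\mathbf 1_{k=0}(\lambda_1|\theta|^2+\beta\ell).
\]
For $L\ge1$, the function $V=\sum_{k\le L}(T-t)^kV_k$ satisfies $|\mathcal HV|\le C(T-t)^L(1+|x|)^C$ for $\theta\in\Theta$. Moreover, $\nabla_\theta V_0=0$ and $-\nabla_\theta V_1/(2\lambda_2)=P$.

Fix an integer $r\ge1$. Let $\chi(\theta,x)$ be smooth, compactly supported, and equal to $1$ near $\Theta\times\{|x|\le r+1\}$. Then
\begin{align}\label{eq:Uexp}
U:=-\frac{\chi\nabla_\theta V}{2\lambda_2}=(T-t)\big\{\chi P+O(T-t)\big\},
\end{align}
and this expansion also holds for all derivatives in $(\theta,x)$.

{\it Step 2: comparison.} Write $\delta=1/n$ and $t_n=T-\delta$, and define the event
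\[
A_n:=\{\operatorname{dist}(\theta(t_n),\Theta^c)\ge1/r,\ |X(t_n)|\le r\}\in\F_{t_n}.
\]
Consider any admissible control $\vartheta$ that agrees with $\theta$ up to $t_n$. By It\^o's formula, the expectation on $A_n$ of its cost after $t_n$ equals
\[
\Ex\big[\mathbf 1_{A_n}V(t_n,\theta(t_n),X(t_n))\big]+\lambda_2\Ex\Big[\mathbf 1_{A_n}\int_{t_n}^T\Big|\vartheta'+\frac{\nabla_\theta V}{2\lambda_2}\Big|^2dt\Big]+O(\delta^{L+1}).
\]
Since $F$ is bounded, the probability that $A_n$ occurs and the state leaves $\{|x|\le r+1\}$ after $t_n$ is smaller than any power of $\delta$. Hence the $L^2$ norm of $\mathbf 1_{A_n}(U+\nabla_\theta V/(2\lambda_2))$ on $[t_n,T]$ is also smaller than any power of $\delta$.

Now let $\vartheta$ follow the feedback $U$ after $t_n$ on $A_n$, and coincide with $\theta$ otherwise. On $A_n$ it moves by at most $C\delta^2$, so it is admissible for large $n$. The optimality of $\theta$ yields
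\[
\Ex\Big[\mathbf 1_{A_n}\int_{t_n}^T|\theta'-U(t,\theta,X)|^2dt\Big]\le C\delta^{L+1}.
\]
Let $\bar\theta$ solve $\bar\theta'=U(t,\bar\theta,X)$ with $\bar\theta(t_n)=\theta(t_n)$, where $X$ is the optimal state. Gronwall's inequality gives
\begin{align}\label{eq:close}
\Ex\Big[\mathbf 1_{A_n}\sup_{[t_n,T]}|\theta-\bar\theta|^2\Big]\le C\delta^{L+2}.
\end{align}

{\it Step 3: proof of (i).} Choose $L$ such that $h_n^{-2\kappa_\tau}\delta^{L+2}\le h_n$. By \eqref{eq:stable}, \eqref{eq:close} and Lemma~\ref{lem:bracket},
\[
\Ex\big[\mathbf 1_{A_n}|\cE_{\tau,h_n}\theta(t_n)-U_\tau(t_n,\theta(t_n),X(t_n))|^2\big]\le Ch_n=C\delta^{2|\tau|+2}.
\]
The map $U\mapsto U_\tau$ is homogeneous of degree $|\tau|$. Thus \eqref{eq:Uexp} gives
\[
\Ex\big[\mathbf 1_{A_n}|n^{|\tau|}\cE_{\tau,h_n}\theta(t_n)-P_\tau(\theta(t_n),X(t_n))|^2\big]\le Cn^{-2},
\]
which is summable. On $\{\theta(T)\in\inte\Theta\}$, there is an $r$ for which $A_n$ occurs for all large $n$. This proves (i).

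{\it Step 4: proof of (ii).} Take $L=4$. By \eqref{eq:Uexp}, \eqref{eq:close} and Taylor's formula, on $A_n$,
\[
\theta_k(T)=\theta_k(t_n)+\frac{\delta^2}2P_k+\eps\nabla_xP_k\cdot\int_{t_n}^T(T-t)(W(t)-W(t_n))dt+O_{L^2}(\delta^3),
\]
where $P_k$ and $\nabla_xP_k$ are evaluated at $(\theta(t_n),X(t_n))$. The integral is independent of $\F_{t_n}$ and is centered Gaussian with covariance $\delta^5I/20$. Lemma~\ref{lem:null}(i), with $\delta_n=\delta^{5/2}$, now gives (ii).
\end{proof}

\subsection{Reading the Poles}

The next two lemmas complete step (ii). They use the fact that the poles of $S'$ are the points $z_j=\ii\pi(2j+1)$, $j\in\mathbb Z$, and that $S'(z)\sim-(z-z_j)^{-2}$ near $z_j$.

\begin{lemma}\label{lem:L}
For {\bf(L)}, there is a Borel set of triples $(\theta,y,x)$, with $N$ arbitrary, called regular, such that:
\begin{itemize}
\item[\rm(i)] under any optimal relaxed control, $(\theta(T),Y,X(T))$ is regular a.s.\ on $\{\theta(T)\in\inte\Theta\}$;
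\item[\rm(ii)] among regular triples, $\theta$ and the numbers $P_\tau(\theta,x)$ determine $\sum_i\delta_{(x^i,y^i)}$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $z_k^i=w_k\cdot x^i+b_k$. Up to a known factor and known additive constants, the $b_k$- and $w_k$-components of $P$ are
\[
G_k=\frac1N\sum_iS'(z_k^i)(x_k^i-y_k^i),\qquad H_k=\frac1N\sum_iS'(z_k^i)(x_k^i-y_k^i)\,x^i .
\]
Set
\[
c_k^i:=w_k\cdot\nabla_{x^i}G_k=\frac1N\big\{S''(z_k^i)(x_k^i-y_k^i)|w_k|^2+S'(z_k^i)w_{kk}\big\}.
\]
Call a triple regular if, for all $k$ and all $i\ne j$,
\[
w_{kk}\ne0,\qquad x^i\ne x^j,\qquad x_k^i\ne y_k^i,\qquad c_k^i\ne0,\qquad z_k^ic_k^j\ne z_k^jc_k^i .
\]

(i) The $k$-th coordinate of $H_k$ is a non-constant function of $x$, for every $(\theta,y)$. By Lemma~\ref{lem:null}(ii), its gradient is a.s.\ nonzero at time $T$. Proposition~\ref{prop:terminal}(ii) then gives $w_{kk}(T)\ne0$. When $w_{kk}\ne0$, we can choose $x$ with $z_k^i=0$ and $z_k^j\ne0$. Since $S''(0)=0$, the last two conditions hold at this $x$. So none of the remaining conditions fails identically in $x$, and Lemma~\ref{lem:null}(ii) applies to each.

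(ii) Fix $k$ and let $v=\nabla_xG_k$. By Lemma~\ref{lem:line}, we know the meromorphic functions $s\mapsto G_k(x+sv)$ and $s\mapsto H_k(x+sv)$. The poles of the $i$-th summand are the non-real points $(z_j-z_k^i)/c_k^i$. They lie on the vertical line $\operatorname{Re}s=-z_k^i/c_k^i$, and these $N$ lines are distinct. At such a point $s_0$, the coefficient of $(s-s_0)^{-2}$ in $G_k$ is
\begin{align}\label{eq:coef}
-\frac{x_k^i-y_k^i+s_0v_k^i}{N(c_k^i)^2},
\end{align}
which is nonzero. Hence $N$ is the number of vertical lines that carry poles. The limit of $H_k/G_k$ at $s_0$ is $x^i+s_0v^i$. Its imaginary and real parts give $v^i$ and $x^i$. We then know $c_k^i=w_k\cdot v^i$, and \eqref{eq:coef} gives $y_k^i$. Since the $x^i$ are distinct, the results for different $k$ can be matched.
\end{proof}

\begin{lemma}\label{lem:BN}
For {\bf(BN)} and $N\ge3$, Lemma~\ref{lem:L} holds with $\sum_i\delta_{(x^i-\bar x,\,y^i-\bar x)}$ in place of $\sum_i\delta_{(x^i,y^i)}$.
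\end{lemma}

The proof is given in the Appendix.

\begin{proof}[{\bf Proof of Theorem~\ref{thm:last}}]
List the samples of each regular triple in lexicographic order, after centering in case (b). By Lemmas~\ref{lem:L} and~\ref{lem:BN}, the Borel map $(\theta,y,x)\mapsto(\theta,(P_\tau)_\tau)$ is injective on these triples. The Lusin--Souslin theorem states that an injective Borel map between standard Borel spaces has a Borel image and a Borel inverse \citep[Section~15.A]{Kechris}. We obtain $\Psi$ by applying this inverse to $\theta(T)$ and the limits in Proposition~\ref{prop:terminal}(i).

For the last claim, the control $\theta\equiv0$ has a cost bounded independently of $N$, $\nu$ and $\Theta$. The same bound holds for the optimal cost, and hence $\Ex|\theta(T)|^2\le C\Ex\|\theta\|_{H^1}^2\le C$. Chebyshev's inequality completes the proof.
\end{proof}

\section{Reconstruction from an Arbitrary Interval of Layers}\label{sec:window}

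We now turn to the network {\bf(R)}. Away from the terminal time the feedback has no explicit form, and we replace its poles by its behavior at infinity.

\begin{theorem}\label{thm:window}
Let {\bf(A$_\sigma$)} hold and $0\in\inte\Theta$. There is a constant $\Lambda$, independent of $N$, $\nu$ and $\lambda_2$, such that the following hold for $\lambda_1\ge\Lambda$.
\begin{itemize}
\item[\rm(a)] The optimal relaxed control is unique, and $\theta$ is adapted to the filtration of $(\zeta,W)$.
\item[\rm(b)] For $0\le t_0<t_1\le T$, there is a Borel map $\Psi$, depending on neither $N$ nor $\nu$, such that
\[
\Psi(\theta|_{[t_0,t_1]})=(\fm(t))_{t\in[t_0,t_1]}\quad\text{a.s.}
\]
In particular, $\theta|_{[0,t_1]}$ determines the training set for every $t_1>0$.
\item[\rm(c)] The processes $\theta$ and $\fm$ generate the same completed right-continuous filtration. If the data are deterministic and the labels are distinct, this is the filtration of the $Nd$-dimensional Brownian motion $W$.
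\end{itemize}
\end{theorem}

The proof has three steps:
\begin{itemize}
\item[(i)] We construct the optimal feedback and show that it is analytic in $x$.
\item[(ii)] We compute the contribution of a distant sample to this feedback.
\item[(iii)] We identify the samples one at a time, in the order of their speeds along a line.
\end{itemize}

\subsection{The Optimal Feedback}

Choose $R$ and $r_1>0$ such that $B_{r_1}\subset\Theta\subset B_R$ and $r_1(1+2T\sup|\sigma|)<r_0/2$. Consider a single sample with label $y$, started from $x$ at time $t$, and driven by a continuous path $\theta$. We allow two cases:
\begin{itemize}
\item the {\it real case}, in which $x$ and $\theta$ are real and $|\theta|\le R$;
\item the {\it complex case}, in which $|\operatorname{Im}x|<r_1$ and $|\theta|\le2r_1$.
\end{itemize}
In both cases the state stays in the tube of width $r_0/2$. Let $\Pi(u,r)$ be the fundamental matrix of the linear equation with coefficient $\theta\nabla\sigma(X)$. The pathwise gradient in $\theta$ of this sample's loss is
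\[
g(r;\theta):=\Big\{2\alpha\Pi(T,r)^\top(X(T)-y)+2\beta\int_r^T\Pi(u,r)^\top(X(u)-y)du\Big\}\sigma(X(r))^\top .
\]
Let $M(s):=\sup_{s\le u\le T}|W(u)-W(s)|$, where $W$ is the noise of this sample. Note that $M(s)$ is independent of $\F_s$. Set $\omega(x):=(1+|x|)e^{-|x|}$. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:g}
In both cases, with $C$ independent of $t$, $x$, $y$, $\lambda_1$ and $\lambda_2$,
\begin{align}\label{eq:g1}
|g(r;\theta)|\le C(1+M(r)),\qquad |g(r;\theta)-g(r;\tilde\theta)|\le C\int_t^T(1+M(r\vee s))|\theta(s)-\tilde\theta(s)|ds .
\end{align}
In the real case, we also have
\begin{align}\label{eq:g2}
|g(r;\theta)|\le C\omega(x)e^{CM(t)},\qquad |g(r;\theta)-g(r;\tilde\theta)|\le C\omega(x)^2e^{CM(t)}\int_t^T|\theta-\tilde\theta|\,ds .
\end{align}
\end{lemma}

The following proposition completes step (i).

\begin{proposition}\label{prop:feedback}
There is a $\Lambda$ as in Theorem~\ref{thm:window} such that, for $\lambda_1\ge\Lambda$, every optimal control is $B_{r_1}$-valued and solves $\theta'=U(t,\theta,X)$, with $\theta(0)$ a fixed symmetric function of the samples. The function $U$ is symmetric in the samples, Lipschitz in the labels and real-analytic in $x$. It satisfies the hypotheses of Lemma~\ref{lem:bracket} for $\theta\in B_{r_1}$.
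\end{proposition}

\begin{proof}
{\it Step 1: a fixed point.} Let $\kappa^2=\lambda_1/\lambda_2$, $\psi(s)=\cosh(\kappa(T-s))$ and $\Ex_u=\Ex[\,\cdot\,|\F_u]$. For $I\subset\{1,\dots,N\}$, write $g_I=\frac1N\sum_{i\in I}g^i$, where $g^i$ is the gradient for sample $i$. Given $t$, $x$ and $|\theta_0|\le r_1$, consider the equation
\begin{align}\label{eq:fix}
\theta(s)=\frac{\psi(s)}{\psi(t)}\theta_0-\frac{\psi(s)}{2\lambda_2}\int_t^s\frac1{\psi(u)^2}\,\Ex_u\Big[\int_u^T\psi(r)g_I(r;\theta)dr\Big]du .
\end{align}
This is the familiar solution formula for quadratic tracking; compare \cite{BSV}. It is equivalent to $\theta(t)=\theta_0$ together with
\begin{align}\label{eq:fix2}
\psi(s)\theta'(s)-\psi'(s)\theta(s)=-\frac1{2\lambda_2}\Ex_s\int_s^T\psi(r)g_I(r;\theta)dr .
\end{align}
Differentiating \eqref{eq:fix2} and using $\psi''=\kappa^2\psi$ and $\psi'(T)=0$, we obtain
\begin{align}\label{eq:EL}
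2\lambda_2\theta'(s)=-\Ex_s\int_s^T\{2\lambda_1\theta(r)+g_I(r;\theta)\}dr .
\end{align}

The kernel acting on $-g_I$ in \eqref{eq:fix} is positive and has total mass $(1-\psi(s)/\psi(t))/(2\lambda_1)$. For $r\ge u$, \eqref{eq:g1} gives
\[
|\Ex_ug_I(r;\theta)|\le C,\qquad |\Ex_u[g_I(r;\theta)-g_I(r;\tilde\theta)]|\le C\|\theta-\tilde\theta\|_\infty,
\]
with $C$ independent of $N$. Hence, for large $\lambda_1$, the right-hand side of \eqref{eq:fix} maps the continuous adapted complex processes bounded by $r_1$ into themselves. It is a $\frac12$-contraction for the essential supremum norm. By \eqref{eq:g1} and the independence of $M(r\vee s)$ from $\F_s$, it is also a $\frac12$-contraction for the norm $\sup_s\|\theta(s)\|_{L^2}$.

Let $\theta^I$ be the fixed point. It is a functional of the increments of $W$ after $t$, it is real for real data, and it is Lipschitz in $(\theta_0,y)$. The contraction is bounded and holomorphic in $(x,\theta)$, as one sees by testing it against the functionals $\Ex[\xi\theta(s)]$, $\xi\in L^1$, and applying Morera's theorem. So the Picard iterates and their uniform limit $\theta^I$ are holomorphic in $x$. Define
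\begin{align}\label{eq:U}
U^I(t,\theta_0,x):=\frac{\psi'(t)}{\psi(t)}\theta_0-\frac1{2\lambda_2\psi(t)}\Ex\int_t^T\psi(r)g_I(r;\theta^I)dr .
\end{align}
By Cauchy's estimates, all $x$-derivatives of $U^I$ are bounded and Lipschitz in $(\theta_0,y)$ on the real domain. From now on in this proof, $I=\{1,\dots,N\}$ and $U:=U^I$.

{\it Step 2: regularity in time.} By \eqref{eq:fix2}, the restriction of $\theta^I$ to $[s,T]$ is a fixed point with the $\F_s$-measurable initial data $(\theta^I(s),X(s))$. Substituting these data into the solution for deterministic data gives another fixed point. By uniqueness, $(\theta^I)'(s)=U(s,\theta^I(s),X(s))$. Together with \eqref{eq:EL} and Taylor's formula, this yields
\[
U(t,\theta_0,x)=\Ex\big[U(t+h,\theta^I(t+h),X(t+h))\big]+O(h)=U(t+h,\theta_0,x)+O(h).
\]
So $U$ is Lipschitz in $t$. Interpolating with the bounds on higher $x$-derivatives shows that each $x$-derivative is $\frac34$-H\"older in $t$.

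{\it Step 3: optimality.} The equation $U(0,\theta_0,X(0))=0$ says that $-2\lambda_1\theta_0$ is the $\psi$-weighted average of $\Ex_0g_I(r;\theta^I)$ over $[0,T]$. For large $\lambda_1$, this is again a contraction of $B_{r_1}$. It has a unique solution, which is a continuous symmetric function of the samples.

Let $\theta^*$ be the corresponding solution of \eqref{eq:fix}, constructed on the space of an arbitrary relaxed control. It is admissible. Put $\phi=\theta-\theta^*$. By \eqref{eq:EL} and $(\theta^*)'(0)=0$, the first variation vanishes:
\[
\Ex\int_0^T\{(2\lambda_1\theta^*+g_I(r;\theta^*))\cdot\phi+2\lambda_2(\theta^*)'\cdot\phi'\}dr=0 .
\]
The segment from $\theta^*$ to $\theta$ lies in $B_R$. Thus \eqref{eq:g1}, and the independence of $M(r\vee s)$ from $\F_{r\vee s}$, give
\begin{align}\label{eq:convex}
J_N(\theta)-J_N(\theta^*)\ge\lambda_1\Ex\int_0^T|\phi|^2dr-C\,\Ex\int_0^T\!\!\int_0^T|\phi(r)||\phi(s)|\,dr\,ds\ge(\lambda_1-CT)\,\Ex\int_0^T|\phi|^2dr .
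\end{align}
For $\lambda_1>CT$, the control $\theta$ is optimal only if $\theta=\theta^*$.
\end{proof}

\subsection{Distant Samples}

Fix $t\in(0,T)$ and $\theta_0\in B_{r_1}$. Let $u^I(x)\in\R^d$ be the first column of $U^I(t,\theta_0,x)$, and let $u$ correspond to the full set of samples. The function $u^I$ depends only on $N$ and on the samples in $I$, and $u^\emptyset$ does not depend on $N$. Write $\omega_I=\sum_{i\in I}\omega(x^i)$. From here on, constants may depend on $N$, $t$ and $\lambda_2$. The next lemma completes step (ii).

\begin{lemma}\label{lem:tail}
There are functions $a:\R^d\to\R$ and $a_1:\R^d\to\R^d$, not depending on $N$ or on the data, with $e^{|x|}a(x)\to a_\infty>0$ as $|x|\to\infty$ and $|a_1(x)|\le Ce^{-|x|}$, such that, for $I\subset I'$,
\[
\Big|u^{I'}-u^I+\frac1N\sum_{i\in I'\setminus I}\big\{a(x^i)(x^i-y^i)+a_1(x^i)\big\}\Big|\le C\,\omega_{I'}\,\omega_{I'\setminus I}.
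\]
\end{lemma}

\begin{proof}
The contraction in $\sup_s\|\cdot\|_{L^2}$ and \eqref{eq:g2} give $\sup_s\|\theta^{I'}(s)-\theta^I(s)\|_{L^2}\le C\omega_{I'\setminus I}$. Using \eqref{eq:g2} again,
\[
\Ex|g_I(r;\theta^{I'})-g_I(r;\theta^I)|\le C\omega_I\,\omega_{I'\setminus I},\qquad \Ex|g^i(r;\theta^{I'})-g^i(r;0)|\le C\omega(x^i)^2 .
\]
By \eqref{eq:U}, it remains to compute the contribution of $g^i(r;0)$. When $\theta=0$, we have $\Pi=I$ and $X^i(r)=x^i+\eps\xi_r$, where $\xi_r=W^i(r)-W^i(t)$. Set $k(r)=(\alpha+\beta(T-r))\psi(r)/(\lambda_2\psi(t))$, which is positive. We obtain the claim with
\[
a(x)=\int_t^Tk(r)\,\Ex[\sigma_1(x+\eps\xi_r)]dr,\qquad a_1(x)=\eps\int_t^Tk(r)\,\Ex[\sigma_1(x+\eps\xi_r)\xi_r]dr .
\]
The bound on $a_1$ follows from {\bf(A$_\sigma$)}. By dominated convergence, $a_\infty=c_0\int_t^Tk(r)e^{\eps^2(r-t)/2}dr$.
\end{proof}

For $c\in\R^d$, put $v^i(c):=\nabla_{x^i}(c\cdot u)(x)$, and let $e_1$ be the first basis vector. Call $(\theta_0,y,x)$ {\it regular at time $t$} if each linear map $c\mapsto v^i(c)$ is invertible and the norms $|v^i(e_1)|$ are distinct. The following lemma completes step (iii).

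\begin{lemma}\label{lem:peel}
Under the optimal control, $(\theta(t),Y,X(t))$ is a.s.\ regular at time $t$. Among regular triples, with $N$ arbitrary, $\theta_0$ and the numbers $U_\tau(t,\theta_0,x)$ determine $\sum_i\delta_{(x^i,y^i)}$.
\end{lemma}

\begin{proof}
{\it Regularity.} By Lemma~\ref{lem:null}(ii), it suffices to show that, for every $(\theta_0,y)$, the analytic functions $\det\nabla_{x^i}u$ and $|v^i(e_1)|^2-|v^j(e_1)|^2$ do not vanish identically. Lemma~\ref{lem:tail} gives
\[
u^{\{i\}}(x^i)-u^\emptyset=-a(x^i)(x^i-y^i)/N+O(e^{-|x^i|}).
\]
This vector field points strictly inward on a large sphere. By Brouwer's theorem, its image contains a neighborhood of $0$. By Sard's theorem, its Jacobian is invertible at some point $x^i$.

Fix this $x^i$ and send all other $x^j$ to infinity. By Lemma~\ref{lem:tail}, $u-u^{\{i\}}\to0$ uniformly on unit balls about these configurations. Since second derivatives are bounded, $\nabla_{x^i}u\to\nabla u^{\{i\}}(x^i)$ and $\nabla_{x^j}u\to0$ for $j\ne i$. Both functions are therefore nonzero somewhere.

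{\it Identification.} Let $(\theta_0,y,x)$ and $(\theta_0,\tilde y,\tilde x)$ be regular, with $N$ and $\tilde N$ samples, and have the same brackets. By Lemma~\ref{lem:line},
\begin{align}\label{eq:same}
u(x+sv(c))=\tilde u(\tilde x+s\tilde v(c)),\qquad s\in\R,\ c\in\R^d .
\end{align}
After relabelling, $0<|v^1(c)|<\dots<|v^N(c)|$ for all $c$ in a neighborhood $O$ of $e_1$, and likewise for $\tilde v$.

We argue by induction on $k$. Suppose that $(x^i,y^i,v^i)=(\tilde x^i,\tilde y^i,\tilde v^i)$ for $i<k$, and that $N=\tilde N$ if $k>1$. Let $I=\{1,\dots,k-1\}$. Then $u^I$ and $\tilde u^I$ agree along the two lines, so we may subtract them from \eqref{eq:same}.

Fix $c\in O$. As $|s|\to\infty$, the quantity $\omega(x^i+sv^i)$ has order $|s|e^{-|s||v^i|}$. Hence Lemma~\ref{lem:tail} gives, for some $\gamma>0$,
\begin{align}\label{eq:lead}
(u-u^I)(x+sv)=-\frac1N\big\{a(x^k+sv^k)(x^k+sv^k-y^k)+a_1(x^k+sv^k)\big\}+O\big(e^{-|s|(|v^k|+\gamma)}\big).
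\end{align}
As $s\to\pm\infty$, this is asymptotic to
\[
-\frac{a_\infty}N\,s\,v^k\exp\Big(-|s||v^k|\mp\frac{x^k\cdot v^k}{|v^k|}\Big).
\]
The same expansion holds for the second configuration. Comparing decay rates and directions gives $v^k=\tilde v^k$. Multiplying the coefficients for the two signs gives $N=\tilde N$. Dividing them gives $(x^k-\tilde x^k)\cdot v^k(c)=0$. This holds for all $c\in O$, and $c\mapsto v^k(c)$ is invertible, so $x^k=\tilde x^k$. Subtracting the two versions of \eqref{eq:lead} now leaves
\[
a(x^k+sv^k)(y^k-\tilde y^k)=O\big(e^{-|s|(|v^k|+\gamma)}\big),
\]
which forces $y^k=\tilde y^k$. This closes the induction.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:window}}]
Part (a) follows from Proposition~\ref{prop:feedback}.

For (b), fix $t\in(t_0,t_1)$. Lemma~\ref{lem:bracket} with $h=n^{-2}$ and the Borel--Cantelli lemma give $\cE_{\tau,n^{-2}}\theta(t)\to U_\tau(t,\theta(t),X(t))$ a.s., for every $\tau$. By Lemma~\ref{lem:peel} and the Lusin--Souslin theorem, $\fm(t)$ is a.s.\ a Borel function of $\theta(t)$ and these limits. This function depends on neither $N$ nor $\nu$. Apply it at the rational points of $(t_0,t_1)$, and extend to $[t_0,t_1]$ by the continuity of $\fm$.

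For (c), part (b) shows that $\fm$ is adapted to the right-continuous filtration of $\theta$. Conversely, by symmetry, both $\theta(0)$ and the equation $\theta'=U(t,\theta,X)$ involve the samples only through $\fm$. So $\theta$ is adapted to the filtration of $\fm$. If the labels are deterministic and distinct, then $\fm$ determines each path $X^i$, and \eqref{eq:state} gives $W^i$. The reverse inclusion follows from (a).
\end{proof}

\section{Connection to Deep ResNets}\label{sec:resnet}

\subsection{The Role of the Injected Noise}\label{sec:nonoise}

Take {\bf(R)} with $d=l=1$, $\sigma=\operatorname{sech}$, $\Theta=[-1,1]$, $\beta=0$ and deterministic data. If $\eps=0$, then $X^i(T)$ depends on the weights only through $\int_0^T\theta\,dt$. By Jensen's inequality, every optimal weight path is constant. For large $\lambda_1$ this constant is unique, by the estimate leading to \eqref{eq:convex}. It is then a continuous real function of the $2N$ data coordinates, and cannot determine them.

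For any $\eps>0$ and $\lambda_1\ge\Lambda$, the scalar weight of the same network determines the whole training set on every initial interval. The noise that is injected to regularize the network is thus what exposes its data.

For {\bf(L)}, Theorem~\ref{thm:last} also gives the inputs up to the noise level. Solve the noiseless equation backward from $X^i(T)$, using the observed weights on $[0,T]$. By Gronwall's inequality, the value obtained at time $0$ lies within $2\eps e^{CT}\sup_{t\le T}|W^i(t)|$ of $X^i(0)$, where $C$ is the Lipschitz constant of $f$ in $x$.

\subsection{The Large Sample Limit and Finite Precision}

In the setting of Theorem~\ref{thm:window}, let $\Theta$ be a ball and the samples be i.i.d. The limiting objective of \cite{BCL} is then the expectation of a deterministic functional of $\theta$, which is strictly convex by the estimate leading to \eqref{eq:convex}. Their Theorem~5.1 shows that the optimal weights converge in probability to a deterministic path. Nevertheless, for each finite $N$, the laws of the weights trained on two different data sets are mutually singular, by Theorem~\ref{thm:window}(b).

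Approximate recovery needs only finitely many digits. Fix $N$ and $\nu$. Let $\mathcal G_n$ be generated by the weights at the depths in $2^{-n}\mathbb Z\cap[0,t_1]$, rounded down to multiples of $2^{-n}$. These $\sigma$-fields increase to the one generated by $\theta|_{[0,t_1]}$. By martingale convergence, the conditional law of $\fm(0)$ given $\mathcal G_n$ converges a.s.\ to the point mass at the true training set.

\section{Concluding Remarks and Future Directions}\label{sec:conclusion}

We have shown that optimal weights of fixed dimension can encode arbitrarily many samples exactly, even when they are close to a deterministic limit. The results concern exact minimizers that are adapted to the realized noise, as in the formulation of \cite{BCL}. They do not cover weights trained on independent copies of the noise.

Two questions remain open. The first is quantitative. Each bracket is estimated at a polynomial rate in the layer spacing, but the exponent deteriorates with the tree, and we have no stability estimate for the analytic continuation. We therefore do not claim an efficient reconstruction algorithm. The second is whether the inputs can be recovered exactly for logistic networks, or for radial networks with small $\lambda_1$. Our argument would require analyticity of the feedback away from the terminal time, where the problem need not be convex.

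\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:null}]
(i) Conditioning on $\F_{t_n}$ shows that, for $r,\gamma>0$,
\[
\mathbb P\big(|a_n|\ge r,\ |m_n/\delta_n+a_n\cdot G_n|\le\gamma\big)\le\gamma/r .
\]
On $B\cap\{\xi=0\}$, we have $m_n/\delta_n+a_n\cdot G_n\to0$ in probability. Hence $B\cap\{\xi=0,\ \liminf|a_n|>r\}$ has probability at most $\gamma/r$. Let $\gamma\to0$, and then $r\to0$.

(ii) Let $t_n=t-1/n$. Since $\theta\in H^1$, the Cauchy--Schwarz inequality gives $|\theta(t)-\theta(t_n)|=o(n^{-1/2})$. Therefore, in probability,
\[
g(\theta(t),Y,X(t))=g(\theta(t_n),Y,X(t_n))+\eps\nabla_xg(\theta(t_n),Y,X(t_n))\cdot(W(t)-W(t_n))+o(n^{-1/2}).
\]
By (i), almost surely, if $g$ vanishes at $(\theta(t),Y,X(t))$ then so does $\nabla_xg$. Apply this to each of the countably many $x$-derivatives of $g$. Almost surely, if $g$ vanishes at that point then all these derivatives do, and analyticity gives the claim.
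\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:BN}]
Up to a known factor and known additive constants, the components of $P$ are
\[
G=\frac1N\sum_iS'(w\hat x^i+b)(x^i-y^i),\qquad H=\frac1N\sum_iS'(w\hat x^i+b)(x^i-y^i)\hat x^i .
\]
Let $v=\nabla_xG$, $p^i=x^i-\bar x$ and $q^i=v^i-\bar v$. Call a triple regular if $w\ne0$, $x^i\ne y^i$ for all $i$, and $p^iq^j\ne p^jq^i$ for all $i\ne j$.

(i) If $w=0$, then $H$ is unbounded in $x$, hence non-constant. Lemma~\ref{lem:null}(ii) and Proposition~\ref{prop:terminal}(ii) therefore exclude $w(T)=0$. It remains to show that $p^iq^j-p^jq^i$ does not vanish identically when $w\ne0$.

Add the same number $r$ to all coordinates of $x$. This leaves $p$ unchanged, and adds $r\nabla_xG_0$ to $v$, where $G_0=\frac1N\sum_kS'(w\hat x^k+b)$. Write $\varphi^k=S''(w\hat x^k+b)$, with average $\bar\varphi$. A direct computation shows that the coefficient of $r$ in $p^iq^j-p^jq^i$ is
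\[
\frac wN\big\{\hat x^i(\varphi^j-\bar\varphi)-\hat x^j(\varphi^i-\bar\varphi)\big\}.
\]
The vector $\hat x$ ranges over an open subset of the hyperplane $\sum_k\hat x^k=0$, and the last expression extends meromorphically to the complex hyperplane. Since $N\ge3$, we can pick $k\notin\{i,j\}$. At a generic point of $\{w\hat x^k+b=\ii\pi\}$, only $\varphi^k$ is singular, and its coefficient is a nonzero multiple of $\hat x^j-\hat x^i\ne0$. So the expression is not identically zero, and Lemma~\ref{lem:null}(ii) applies.

(ii) By Lemma~\ref{lem:line}, we know $G$ and $H$ along $x+sv$. On this line,
\[
\hat x^i=\frac{p^i+sq^i}{\gamma z},\qquad z^2=(s-s_0)(s-\bar s_0),\qquad \gamma^2=\frac1N\sum_j(q^j)^2>0,
\]
where $s_0$ is the root of $\iota+\frac1N\sum_j(p^j+sq^j)^2$ in the upper half-plane, and $z>0$ for real $s$. Thus $G$ and $H$ continue meromorphically to the two-sheeted surface of $z$, away from its branch points.

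Near $s_0$, use $z$ as a local coordinate. Then $\hat x^i$ has a simple pole at $z=0$, with residue $(p^i+s_0q^i)/\gamma$. By regularity, these residues are nonzero and have non-real ratios. The poles of the $i$-th summand solve $w\hat x^i+b=z_j$. They accumulate at $z=0$ tangentially to the line $\ii(p^i+s_0q^i)\R$, and these $N$ lines are distinct. So, close to $z=0$, poles of different samples do not coincide. They are true double poles of $G$, because $x^i-y^i+sv^i\ne0$ for non-real $s$.

We can now read off the configuration. First, $s_0$ is the only point of the upper half-plane that obstructs the meromorphic continuation of $G$. It determines the coordinate $z$. The number of tangent lines is $N$. At each pole of sample $i$ near $z=0$, the limit of $zH/G$ is $(p^i+sq^i)/\gamma$. As $s$ is not real, this gives $p^i/\gamma$ and $q^i/\gamma$, and hence the function $\hat x^i$. At the same pole, the limit of $-N(w\hat x^i+b-z_j)^2G$ is $x^i-y^i+sv^i$, which gives $x^i-y^i$ and $v^i$. The $v^i$ determine $\gamma$, and then $p^i=x^i-\bar x$. Finally, $y^i-\bar x=p^i-(x^i-y^i)$.
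\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:g}]
Set $\mathsf a(r)=e^{-|\operatorname{Re}X(r)|}$ and $\mathsf b(r)=1+\sup_{u\ge r}|X(u)|$. By Cauchy's estimates, $\sigma$, $\nabla\sigma$ and $\nabla^2\sigma$ at $X(r)$ are bounded by $C\mathsf a(r)$. In particular $\Pi$ is bounded, and $|g(r;\theta)|\le C\mathsf a(r)\mathsf b(r)$.

Let a dot denote the derivative with respect to $\theta$ in a direction $\phi$. Variation of constants gives
\[
|\dot X(u)|\le C\int_t^u\mathsf a(s)|\phi(s)|ds,\qquad |\dot\Pi(u,r)|\le C\int_r^u\mathsf a(s)\big\{|\phi(s)|+|\dot X(s)|\big\}ds .
\]
Differentiate the formula for $g(r;\theta)$. The term that differentiates $\sigma(X(r))$ involves $\phi(s)$ only for $s\le r$. In the terms containing $\dot\Pi(u,r)$, the factor $X(u)-y$ multiplies $\phi(s)$ only for $u\ge r\vee s$. The terms containing $\dot X(u)$ in place of $X(u)-y$ have no unbounded factor. Therefore
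\[
|\dot g(r;\theta)|\le C\,\mathsf a(r)\int_t^T\mathsf a(s)\,\mathsf b(r\vee s)\,|\phi(s)|\,ds .
\]
Since the drift is bounded, $\mathsf b(s)\le C(1+|\operatorname{Re}X(s)|+M(s))$, and so $\mathsf a(s)\mathsf b(s)\le C(1+M(s))$. In the real case, we also have $\mathsf a(s)\le Ce^{-|x|+\eps M(t)}$ and $\mathsf b(s)\le C(1+|x|+M(t))$. Integrating along the segment from $\theta$ to $\tilde\theta$ yields \eqref{eq:g1} and \eqref{eq:g2}.
\end{proof}

\begin{thebibliography}{}

\bibitem[{arXiv:2612.09583(2026)}]{WD} arXiv:2612.09583 (2026): The role of weight decay in training data reconstruction from feature-learning networks. Preprint.

\bibitem[{Auerhan and L\'epingle(1981)}]{AL} Auerhan, J., and D. L\'epingle (1981): Les filtrations de certaines martingales du mouvement brownien dans $\R^n$, II. {\it S\'eminaire de Probabilit\'es} XV.

\bibitem[{Bank et al.(2017)}]{BSV} Bank, P., H.M. Soner, and M. Vo\ss\ (2017): Hedging with temporary price impact. {\it Math. Financ. Econ.} 11, 215--239.

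\bibitem[{Bo et al.(2022)}]{BCL} Bo, L., A. Capponi, and H. Liao (2022): Large sample mean-field stochastic optimization. {\it SIAM J. Control Optim.} 60. First posted on arXiv in June 2019.

\bibitem[{Crisan et al.(2009)}]{CKX} Crisan, D., M. Kouritzin, and J. Xiong (2009): Nonlinear filtering with signal dependent observation noise. {\it Electron. J. Probab.} 14.

\bibitem[{Fefferman(1994)}]{Fefferman} Fefferman, C. (1994): Reconstructing a neural net from its output. {\it Rev. Mat. Iberoamericana} 10, 507--555.

\bibitem[{Haim et al.(2022)}]{Haim} Haim, N., G. Vardi, G. Yehudai, O. Shamir, and M. Irani (2022): Reconstructing training data from trained neural networks. {\it Advances in Neural Information Processing Systems} 35.

\bibitem[{Iurada et al.(2025)}]{Iurada} Iurada, L., S. Bombari, T. Tommasi, and M. Mondelli (2025): A law of data reconstruction for random features (and beyond). arXiv:2509.22214.

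\bibitem[{Joannides and LeGland(1997)}]{JL} Joannides, M., and F. LeGland (1997): Nonlinear filtering with continuous time perfect observations and noninformative quadratic variation. {\it Proceedings of the 36th IEEE Conference on Decision and Control}.

\bibitem[{Kechris(1995)}]{Kechris} Kechris, A.S. (1995): {\it Classical Descriptive Set Theory.} Springer-Verlag, New York.

\bibitem[{Liao et al.(2024)}]{LMMZ} Liao, H., A.R. M\'esz\'aros, C. Mou, and C. Zhou (2024): Convergence analysis of controlled particle systems arising in deep learning: from finite to infinite sample size. arXiv:2404.05185.

\bibitem[{Loo et al.(2024)}]{Loo} Loo, N., R. Hasani, M. Lechner, A. Amini, and D. Rus (2024): Understanding reconstruction attacks with the neural tangent kernel and dataset distillation. {\it International Conference on Learning Representations}.

\bibitem[{Mendes and Radeschi(2020)}]{MR} Mendes, R.A.E., and M. Radeschi (2020): Laplacian algebras, manifold submetries, and the inverse invariant theory problem. {\it Geom. Funct. Anal.} 30.

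\bibitem[{Shen et al.(2026)}]{Shen} Shen, Y., Z. Wang, J. Qian, and Q. Lei (2026): Data reconstruction: identifiability and optimization with sample splitting. arXiv:2602.08723.

\bibitem[{Yor(1979)}]{Yor} Yor, M. (1979): Les filtrations de certaines martingales du mouvement brownien dans $\R^n$. {\it S\'eminaire de Probabilit\'es} XIII.

\end{thebibliography}
\end{document}
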